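# On the Number of Nash Equilibria of Base Station Selection under Rayleigh Fading: A Sawtooth Law

Claude

*Autonomous unpublished manuscript*

### Abstract

We count the pure Nash equilibria (NE) of the game in which each of $K$ transmitters selects one of $S$ base stations (BS) to maximize its spectral efficiency. We assume independent Rayleigh fading, equal bandwidths and a fixed signal to noise ratio over the total band. Our results hold with probability tending to one as $S\to\infty$. First, for bounded loads $K/S\geqslant 1$, we determine the logarithm of the number of NE up to $O(S\ln\ln S)$. It is a sawtooth function of the load: there are $S^{(\alpha-\lfloor\alpha\rfloor+o(1))S}$ equilibria when $K/S$ tends to a non-integer $\alpha$, and $S^{(1+o(1))S}$ when $S$ divides $K$. We also describe the collapse that follows each integer load. Second, we show that no value of $K$ gives more than $S^{(1+o(1))S}$ equilibria. Finally, for bounded loads $K/S\geqslant1$, almost all NE have, to first order, the lowest mean link gain of any NE. For $K=2S$, this gain is half that of the potential maximizer.

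## I. Introduction

In this paper, we study the BS selection game of Perlaza, Belmega, Lasaulce and Debbah [1]. Several BSs operate on disjoint bands, each transmitter joins one of them, and interference is treated as noise. The game may have many NE, and the one reached by a self-configuring network depends on its history. We ask how many NE a typical channel realization has, and how this number changes as transmitters are added.

The closest earlier contributions are [1], [2] and [3]. In [1], the game is shown to be an exact potential game, with at most $S^{K-1}$ pure NE when the values of the potential are distinct. In [2], another bound that ignores the channel gains is stated, and the distribution of the number of NE is simulated for small networks. In [3], Bistritz and Leshem study an interference game with as many users as channels. They show that under strong interference its NE are exactly the permutations, some of which use poor channels. This is the mechanism behind the case $K=S$ below. We know of no estimate of the typical number of NE at higher loads.

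Related counts exist in other models. Games with independent payoffs are treated in [4], and expected numbers of local optima are computed for number partitioning in [5] and for spin glasses in [6]. In [7], a small imbalance is shown to shrink the core of a random matching market, an effect that resembles the collapse found here.

We work with the fading model of [1], equal bandwidths and a fixed signal to noise ratio (SNR), and we let $S\to\infty$. In Sec. III, we find the typical number of NE for every bounded load $K/S\geqslant1$. For instance, it is $S^{(1+o(1))S}$ at load $2$, only $S^{(0.01+o(1))S}$ at load $2.01$, and $S^{(1+o(1))S}$ again at load $3$. In Sec. IV, we prove that the exponent of these peaks is not exceeded for any $K$. Thus, for typical gains, the bound $S^{K-1}$ can be replaced by one that does not involve $K$. In Sec. V, we use the count to find the mean link gain of almost all NE.

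## II. System Model

*Notation:* We write $\lambda=\ln S$, $\mu=\ln\ln S$ and $[x]^+=\max(0,x)$. An event holds with high probability (w.h.p.) if its probability tends to one as $S\to\infty$, with $K=K(S)$. Inequalities are asserted for large $S$. Implicit constants depend only on the parameters $\rho$ and $A$ introduced below.

Let $\mathcal K=\{1,\dots,K\}$ be the set of transmitters, or players, and $\mathcal S=\{1,\dots,S\}$ the set of BSs. The gains $g_{k,s}$ are independent exponential variables of mean one. They form a matrix $\boldsymbol g$ whose rows are players and whose columns are BSs. Each BS has bandwidth $B/S$, and the SNR $\rho=p_{\max}/(N_0B)$ is fixed, as in Fig. 7 of [1]. Players use full power at any NE, and we normalize $p_{\max}=1$. The noise power at each BS is then $\sigma^2=1/(\rho S)$.

A strategy profile $\boldsymbol a\in\mathcal S^K$ assigns BS $a_k$ to player $k$. We define the link gain of a player, the received power at a BS and the inverse signal to interference plus noise ratio by

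$$x_k=g_{k,a_k},\qquad \zeta_s=\sigma^2+\sum_{k:\,a_k=s}x_k,\qquad q_k=\frac{\zeta_{a_k}-x_k}{x_k}.$$

The utility of player $k$ is $\frac1S\log_2(1+1/q_k)$. A move to another BS $s$ would replace $1/q_k$ by $g_{k,s}/\zeta_s$.

*Definition 1 (Nash Equilibrium):* A profile is a NE if

$$\forall (k,s)\in\mathcal K\times\mathcal S,\qquad q_k\,g_{k,s}\leqslant\zeta_s. \tag{1}$$

The number of NE is denoted by $N$.

For $s=a_k$, condition (1) holds automatically. Up to a constant factor, $\phi=\sum_s\ln\zeta_s$ is an exact potential [1, Prop. 3]. Its maximizer is a NE, so $N\geqslant1$.

## III. Multiplicity of the NE under a Bounded Load

Throughout this section, $A\geqslant1$ is fixed and $S\leqslant K\leqslant AS$. We set

$$\Lambda=\max_{j\in\mathbb N,\ 1\leqslant j\leqslant K/S}\ j\ln(K-jS+1).$$

*Proposition 2 (Sawtooth Law):* If $\rho$ is fixed and $S\leqslant K\leqslant AS$, then w.h.p.

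$$\ln N=K\ln S-S\Lambda+O(S\ln\ln S). \tag{2}$$

In particular, for a fixed integer $n\geqslant1$, the following limits hold in probability:

$$\frac{\ln N}{S\ln S}\longrightarrow
\begin{cases}
1 & \text{if } K=nS,\\
\min\{1,\ n(1-\beta)\} & \text{if } K=nS+\lfloor S^\beta\rfloor,\ 0\leqslant\beta<1,\\
\alpha-n & \text{if } K/S\to\alpha\in(n,n+1).
\end{cases}$$

The three limits follow from (2), because $\Lambda/\lambda$ tends to $n-1$, $\max\{n-1,n\beta\}$ and $n$, respectively. The collapse after load $n$ therefore starts at about $S^{1-1/n}$ additional players. Prop. 2 also shows that the bound of order $S2^K$ in Prop. 6 of the arXiv version of [2] cannot hold for large $S$.

We prove the two bounds in (2) separately.

### A. Upper Bound

Let $\mathcal T_j=\{k:q_k\geqslant j\}$. A player outside $\mathcal T_j$ supplies more than a fraction $1/(j+1)$ of the power received at its BS. Hence each BS has at most $j$ such players, and

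$$|\mathcal T_j|\geqslant K-jS. \tag{3}$$

At a NE, every BS must receive enough power to deter all the players of $\mathcal T_j$. Few profiles achieve this.

*Proposition 3:* W.h.p., every NE satisfies, for every integer $j\geqslant1$,

$$\frac1\rho+\sum_k x_k\geqslant j\big(S\ln(|\mathcal T_j|+1)-K\big). \tag{4}$$

Moreover, w.h.p., for every $X\geqslant0$,

$$\Big|\Big\{\boldsymbol a:\sum_kx_k\geqslant X\Big\}\Big|\leqslant(eS\lambda)^K e^{-(1-1/\lambda)X}. \tag{5}$$

*Proof:* For a non-empty set $\mathcal T$ of players, $\exp(-\max_{k\in\mathcal T}g_{k,s})$ is the minimum of $|\mathcal T|$ uniform variables, so its mean is $1/(|\mathcal T|+1)$. By Markov's inequality, the bound

$$\sum_s\max_{k\in\mathcal T}g_{k,s}\geqslant S\ln(|\mathcal T|+1)-K$$

fails with probability at most $e^{-K}$. There are fewer than $2^K$ such sets, so w.h.p. it holds for all of them. At a NE, (1) gives $\zeta_s\geqslant j g_{k,s}$ for every $k\in\mathcal T_j$. Summing over $s$ yields (4), which is trivial if $\mathcal T_j$ is empty.

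The sum $\sum_{\boldsymbol a}\exp\big((1-1/\lambda)\sum_kx_k\big)$ has mean $(S\lambda)^K$. It is therefore w.h.p. at most $(eS\lambda)^K$, which gives (5). ∎

By (3) and (4), every NE has $\sum_kx_k\geqslant S\Lambda-O(S)$. Since $\Lambda=O(\lambda)$, (5) gives the upper bound in (2).

### B. Lower Bound

We first settle a set of BSs, called the core, by maximizing a potential. Almost all other BSs then receive the same number of players, with nearly equal gains. Such players have essentially the same $q_k$ whatever their common gain. We can thus take this gain as low as deterrence permits, which leaves many ways of assigning them.

*1) Parameters and typical gains:* Let $m=\lceil S\lambda^{-32}\rceil$, let $c$ be the least integer with $K\leqslant cS+m$, and put $r=K-cS$. Then $1\leqslant c\leqslant A+1$ and $m-S<r\leqslant m$. If $r<0$, then $c\geqslant2$. The definition of $\Lambda$ gives

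$$\Lambda\geqslant(c-1)(\lambda-32\mu),\qquad \Lambda\geqslant c\ln(1+[r]^+). \tag{6}$$

We use the thresholds

$$\tau^-=\lambda-34\mu,\qquad \tau=\lambda-2\mu,\qquad \theta=\lambda-\ln(18\mu),\qquad \tau^+=\lambda+33\mu,$$

and the parameters $q_0=c-\frac14$, $\delta=\lambda^{-102}$, $\eta=c\delta$ and $w=\lceil m/(4c)\rceil$.

Let $M_s=\max_kg_{k,s}$. A BS is *peaked* if $M_s\geqslant\tau^+$. It is *hot* if $\sigma^2$ plus the sum of its $c-1$ largest entries is at least $q_0\tau$. A player is *weak* if all its entries are below $\theta$.

*Definition 4 (Gadget):* A gadget consists of a weak player $k$, called its center, the set of BSs $\mathcal N_k=\{s:g_{k,s}\geqslant\tau-1\}$, and $c$ *guards* for each $s\in\mathcal N_k$. The guards of $s$ are players with gain at least $\theta+1$ at $s$. All guards in a gadget are distinct.

*Proposition 5:* The following hold w.h.p.

- (G1) All entries are at most $3\lambda$. Each row and column has at most $\lambda^3$ entries of size at least $\tau-1$. Each column has at most $2A\sqrt S$ entries above $\lambda/2$.
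- (G2) At most $m/(4c)$ entries are at least $\tau^+$.
- (G3) Every $w\times w$ submatrix has an entry of size at least $\tau^-$.
- (G4) At most $m/8$ columns have two entries of size at least $\tau^-$ that differ by at most $3\eta\lambda$.
- (G5) $\sum_se^{M_s}\leqslant S^2\lambda^2$.
- (G6) At most $S^{1/3}$ BSs are hot, and none is hot if $c=1$.
- (G7) There are $o(S)$ weak players, and there are $\lceil S\lambda^{-31}\rceil$ pairwise disjoint gadgets.

*Proof:* (G1) follows from Chernoff and union bounds. (G3) fails with probability at most $(KS)^w\exp(-w^2\lambda^{34}/S)=o(1)$.

The counts in (G2) and (G4) have means at most $KSe^{-\tau^+}$ and $3\eta\lambda SK^2e^{-2\tau^-}$. Both means are $O(S\lambda^{-33})=o(m)$. For (G5), use (G1) and $\mathbb E\sum_{k,s}e^{g_{k,s}}\mathbb 1_{\{g_{k,s}\leqslant3\lambda\}}=3\lambda KS$. For $c\geqslant2$, the tail of the Gamma distribution bounds the mean number of hot BSs by $O(SK^{c-1}\lambda^{c}e^{-q_0\tau})=S^{1/4+o(1)}$. Markov's inequality gives these four claims.

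A player is weak with probability $(1-18\mu/S)^S\sim\lambda^{-18}$, so w.h.p. there are $(1+o(1))K\lambda^{-18}$ weak players. Given that $k$ is weak, $|\mathcal N_k|\leqslant3\lambda^2$ with probability $1-o(1)$. Fix such a row and choose guards column by column. Each time, at least $S/2$ players are unused, and each qualifies with probability $18\mu/(eS)$. Fewer than $c$ qualify with probability $O(\mu^c\lambda^{-9/e})=O(\lambda^{-3})$.

Thus a weak player is a center with probability $1-o(1)$. By Markov's inequality, w.h.p. there are at least $S\lambda^{-18}/2$ centers. Choose one gadget for each. If two gadgets meet, their centers are within distance four in the bipartite graph of entries of size at least $\tau-1$. By (G1), each gadget meets $O(\lambda^{12})$ others, and a greedy selection proves (G7). ∎

*2) The core:* We distinguish two cases, which fix the size of the core $\mathcal C$ and a penalty $\kappa$.

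- In the *dense* case, $r<-m$, we take $|\mathcal C|=-r+\lceil m/2\rceil$ and $\kappa=0$.
- In the *sparse* case, $|r|\leqslant m$, we take $|\mathcal C|=2m$ and $\kappa=\ln(1+1/q_0)$.

The core consists of the peaked BSs, completed by the other BSs of lowest index. In both cases, $S-|\mathcal C|\geqslant m/2$. Put

$$P^*=c|\mathcal C|+r=K-c(S-|\mathcal C|).$$

Among all assignments of any $P\leqslant P^*$ players to BSs of $\mathcal C$, choose one that maximizes $\sum_{s\in\mathcal C}\ln\zeta_s-\kappa P$. Its players are the *core players*, and the others are *outsiders*. Let $h=P^*-P$. There are $c(S-|\mathcal C|)+h$ outsiders, which is at least $w$.

*Proposition 6:* The following hold w.h.p.

- (a) Condition (1) holds for every core player $k$ and every $s\in\mathcal C$.
- (b) For every outsider $j$ and every $s\in\mathcal C$, we have $(c-1+\eta)g_{j,s}\leqslant\zeta_s$. If $h>0$, then also $q_0g_{j,s}\leqslant\zeta_s$.
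- (c) In the dense case, $h=0$ and all core players have $q_k\leqslant c-1+O(\mu/\lambda)$.
- (d) In the sparse case, all core players have $q_k\leqslant q_0$ and $x_k\geqslant\tau$, and each core BS has at most $c$ players.
- (e) If $h>0$, every core BS has $\zeta_s\geqslant q_0\tau$, and those with fewer than $c$ players are hot. Moreover, $h=O(m)$ and $c\ln h\leqslant\Lambda+O(1)$.

*Proof:* Removing player $k$ lowers $\sum_s\ln\zeta_s$ by $\ln(1+1/q_k)$. Adding player $j$ to BS $s$ raises it by $\ln(1+g_{j,s}/\zeta_s)$. Optimality under moves within the core gives (a). Optimality under the exchange of a core player $k$ for an outsider $j$ gives

$$g_{j,a_k}\leqslant x_k,\qquad\text{and}\qquad q_kg_{j,s}\leqslant\zeta_s\quad\text{for all }s\in\mathcal C. \tag{7}$$

For $s=a_k$, the second inequality follows from the first. We also use that, on a BS with $i$ players, the one of lowest gain has $q_k\geqslant i-1$.

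For (c), $\kappa=0$ forces $h=0$. At most $P^*/c$ core BSs have $c$ or more players, so at least $-r/c>m/c$ have fewer. By (G2), at least $w$ of the latter are not peaked. By (G3), one of these has an outsider with gain at least $\tau^-$. Then (7) gives $q_k\leqslant(\sigma^2+(c-1)\tau^+)/\tau^-$ for every core player.

For (d), optimality under removal gives $q_k\leqslant q_0$, so each core BS has at most $c$ players. Call a player *private* to $s\in\mathcal C$ if $s$ is the only core BS at which its gain is at least $\tau$. Condition on the positions of the entries of size at least $\tau^+$, which determine $\mathcal C$. By (G2), at least $S/2$ rows contain no such entry. Each of these rows is independently private to $s$ with probability $(1-o(1))\lambda^2/S$. Hence w.h.p. every core BS has more than $c$ private players.

Let $\mathcal X$ be the set of core BSs at which every outsider has gain below $\tau$. A player private to a BS of $\mathcal X$ must be a core player. By (7), the players on $\mathcal C\setminus\mathcal X$ have gains at least $\tau$, so this player is on a BS of $\mathcal X$. But $\mathcal X$ holds at most $c|\mathcal X|$ players. Thus $\mathcal X$ is empty, and (7) gives $x_k\geqslant\tau$ for all core players.

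For (b), if $h>0$, optimality under addition gives $q_0g_{j,s}\leqslant\zeta_s$. The same holds if $r\geqslant0$. Indeed, a maximizer without the constraint $P\leqslant P^*$ then has at most $c|\mathcal C|\leqslant P^*$ players, so our assignment is an unconstrained maximizer too.

It remains to treat $h=0$ and $r<0$, where $c\geqslant2$. By (7), it suffices to find a core player with $q_k\geqslant c-1+\eta$. Suppose there is none. Then no core BS has more than $c$ players, and at least $P^*-(c-1)|\mathcal C|\geqslant m/2$ have exactly $c$. On such a BS, all gains lie in $[x,(1+\eta)x]$, where $x\leqslant3\lambda$ is the lowest one. By (G3) and (7), $x\geqslant\tau^-$ on all but fewer than $w$ of these BSs. This contradicts (G4).

For (e), we are in the sparse case. Since $\mathcal X$ is empty, (b) gives $\zeta_s\geqslant q_0\tau$ on the core. A core BS with fewer than $c$ players is therefore hot. By (G6),

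$$h=r+c|\mathcal C|-P\leqslant[r]^++cS^{1/3}\,\mathbb 1_{\{c\geqslant2\}},$$

and (6) completes the proof. ∎

*3) Counting matchings:* We need a standard consequence of the theorem of Egorychev [8] and Falikman [9]. That theorem states that a doubly stochastic $\nu\times\nu$ matrix has permanent at least $\nu!/\nu^\nu$.

*Proposition 7:* Consider a bipartite graph with $\nu\leqslant S$ vertices on each side and independent edges. Suppose that each vertex lies in at most $\nu/6$ exceptional pairs, and that every other pair is an edge with probability at least $p$. If $d=\lfloor\nu p/\lambda^2\rfloor\geqslant1$, then w.h.p. there are at least $(d/e)^\nu$ perfect matchings.

*Proof:* Color the edges independently and uniformly with $d$ colors. If a color has no perfect matching, Hall's theorem gives two sets on opposite sides, of sizes $i\leqslant(\nu+1)/2$ and $\nu+1-i$, with no edge of that color between them. They span at least $i\nu/3$ non-exceptional pairs. This has probability at most $\sum_{i\geqslant1}2\nu^{2i}e^{-i\lambda^2/3}=o(1/S)$.

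Hence w.h.p. all colors have perfect matchings. Their union is $d$-regular, so it has at least $d^\nu\nu!/\nu^\nu\geqslant(d/e)^\nu$ perfect matchings. ∎

*4) Construction of the NE:* Set

$$y_0=\Lambda/c+C_0\mu,\qquad y_1=\Big(1-\frac1{8c}\Big)\lambda.$$

Call a player *calm* if $q_k\leqslant c-1+C_1\mu/\lambda$. Choose the constant $C_1\geqslant1$ so that the core players are calm in the dense case, and so that $c$ players sharing a BS with gains in $[\tau,\tau^+]$ are calm. By (6), we can then choose the constant $C_0\geqslant41$ so that

$$q_k\tau^+\leqslant cy_0\quad\text{for every calm player }k. \tag{8}$$

Since $\sigma^2\leqslant\delta$, any $c$ players sharing a BS with gains in $[y,y+\delta]$, where $y\geqslant1$, satisfy

$$q_k\leqslant c-1+\eta. \tag{9}$$

In particular, they are calm.

*Proposition 8:* W.h.p., $\ln N\geqslant K\lambda-S\Lambda-O(S\mu)$.

*Proof:* If $y_0>\lambda-140\mu$, then $K\lambda-S\Lambda\leqslant O(S\mu)$, and $N\geqslant1$ suffices. Assume therefore that $y_0\leqslant\lambda-140\mu$.

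Reveal all entries of size at least $\theta$, all entries of size at least $\tau-1$ in weak rows, and the columns of $\mathcal C$. These determine the core assignment and a family of gadgets as in (G7). The other entries are independent exponentials, conditioned to be below $\theta$, or below $\tau-1$ in weak rows. Such an entry exceeds $y$ with probability at most $e^{-y}$. It lies in an interval $[y,y+\ell]$ below its cutoff, with $\ell\leqslant1$, with probability at least $\ell e^{-y}/2$.

Each step below is analyzed conditionally on what has been revealed. We do not condition on Props. 5 and 6. We only use consequences of them that can be read from the revealed information, and we abandon the construction if one fails. A BS is *vacant* if it is outside $\mathcal C$ and has no player yet. All entries outside the core columns are below $\tau^+$.

*Step 1: the surplus players.* This step is performed only if $h>0$. Discard the gadgets that contain a core BS or a core player. Discard also those whose center has gain above $\lambda/2$ at a hot core BS. By (G1) and (G6), this removes $O(m+S^{5/6})$ gadgets, so at least $S\lambda^{-31}/2$ remain.

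Choose $h$ vacant BSs outside these gadgets and call them *heavy*. Reveal their columns one at a time, and give each $c+1$ unused centers with gains in $[y_1,y_1+\delta]$. Only $O(m)$ centers are used in total, so each time the mean number of candidates is at least $S^{1/(8c)-o(1)}$. Thus w.h.p. all choices succeed. The assigned centers have $q_k\leqslant c+\eta$.

For each assigned center $k$, give every $s\in\mathcal N_k$ its $c$ guards, and call $s$ *guarded*. These guards are calm. From now on, "center" means a center assigned in this step.

*Step 2: the exposed BSs.* Reveal the rows of the core players and of the centers. A vacant BS $s$ is *exposed* if $q_kg_{k,s}>cy_0$ for one of these players. In the dense case, (8) shows that no BS is exposed.

In the sparse case, there are $O(m)$ such rows. By (G1), at most $O(m\lambda^3)$ vacant BSs had an entry revealed earlier in one of them. Any other vacant BS is exposed with probability at most $\sum_ke^{-cy_0/q_k}$, the sum being over these rows. We claim that this sum is $O(\lambda^{-4})$.

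For a center, Prop. 6(e) gives $cy_0/q_k\geqslant y_0-1\geqslant\ln h+4\mu$. The centers therefore contribute at most $(c+1)\lambda^{-4}$. If $c=1$, each core player has $q_k\leqslant\sigma^2$ and contributes at most $e^{-\rho S}$. If $c\geqslant2$, a core player on BS $t$ has $q_k\leqslant(c-1)(M_t+1)/\tau$, while (6) gives $cy_0\geqslant(c-1)(\lambda+9\mu)$. Hence

$$\frac{cy_0}{q_k}\geqslant\frac{(\lambda+3\mu)^2}{M_t+1}\geqslant2\lambda+6\mu-M_t-1.$$

By (G5), the core players contribute at most $ce\lambda^{-4}$. This proves the claim, so w.h.p. at most $S/\lambda$ BSs are exposed.

Reveal the exposed columns one at a time, and give each $c$ unassigned players that are not weak. Their gains are required to lie in $[\tau,\tau+1]$ if $h>0$, and in $[y_1,y_1+\delta]$ if $h=0$. At least $S/3$ unrevealed entries are available each time, so the mean number of candidates is at least $\lambda^2/6$. W.h.p. all choices succeed. These players are calm.

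*Step 3: the remaining players.* There are now $\nu$ vacant BSs, called *ordinary*, and exactly $c\nu$ unassigned players. We have $\nu=S+r-\lceil m/2\rceil\geqslant m/2$ in the dense case and $\nu=S-O(S/\lambda)$ in the sparse case.

Split the unassigned players into $c$ groups of size $\nu$. Join a player to an ordinary BS if their gain lies in $[y_0,y_0+\delta]$. Apply Prop. 7 to each group, with $p=\delta e^{-y_0}/2$ and with the revealed entries as exceptional pairs. Each vertex lies in at most $\lambda^3$ exceptional pairs, and $\nu p\geqslant\lambda^6/4$. One perfect matching per group completes the profile. W.h.p., the number of profiles obtained is at least

$$(d/e)^{c\nu}\geqslant\exp\big(\nu(c\lambda-\Lambda)-O(S\mu)\big). \tag{10}$$

*Step 4: all these profiles are NE.* Centers have $q_k\leqslant c+\eta$, and all other players have $q_k\leqslant q_0$. We check (1) for each kind of BS $s$.

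- *Ordinary.* Here $\zeta_s\geqslant cy_0$. Core players and centers satisfy (1) because $s$ is not exposed. All other players are calm and satisfy it by (8).
- *Heavy.* Here $\zeta_s\geqslant(c+1)y_1\geqslant(c+\frac34)\lambda\geqslant(c+\eta)\tau^+$.
- *Guarded.* Here $\zeta_s\geqslant c(\theta+1)$, which exceeds both $q_0\tau^+$ and $(c+\eta)\theta$. The latter bound covers the centers, since they are weak.
- *Exposed.* Here $\zeta_s\geqslant cy_1\geqslant q_0\tau^+$. If centers exist, then $h>0$ and $\zeta_s\geqslant c\tau\geqslant(c+\eta)(\tau-1)$. This covers each center $k$, since $s\notin\mathcal N_k$.
- *Core.* Core players are covered by Prop. 6(a). Outsiders other than centers are covered by Prop. 6(b), because when $h=0$ they all satisfy (9). Let $k$ be a center. If $s$ has $c$ players, then $\zeta_s\geqslant c\tau$ and $g_{k,s}<\tau-1$. Otherwise $s$ is hot, $\zeta_s\geqslant q_0\tau$ and $g_{k,s}\leqslant\lambda/2$. In both situations (1) holds.

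Thus (10) is a lower bound on $N$. In the sparse case, $K=cS+O(m)$, so $\nu(c\lambda-\Lambda)=K\lambda-S\Lambda+O(S)$. In the dense case, $K<cS$ and (6) give $\Lambda=(c-1)\lambda+O(\mu)$. Then $\nu(c\lambda-\Lambda)$ and $K\lambda-S\Lambda$ both equal $(S+r)\lambda+O(S\mu)$. ∎

This completes the proof of Prop. 2.

## IV. Multiplicity of the NE under an Arbitrary Load

In this section, $K$ is unrestricted. The error term of Sec. III-A grows with $K$, so we use a different argument.

### A. A Change of Variables

Almost surely, all inequalities (1) are strict at every NE. Let $\Omega_{\boldsymbol a}$ be the open set of positive matrices for which $\boldsymbol a$ is such a strict NE. Put

$$z_k=\frac{x_k}{\zeta_{a_k}},\qquad x_k'=\frac{x_k}{1-z_k}.$$

Let $\Gamma_{\boldsymbol a}$ be the map on $\Omega_{\boldsymbol a}$ that replaces each entry $g_{k,a_k}$ by $x_k'$ and leaves the other entries unchanged.

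*Proposition 9:* The maps $\Gamma_{\boldsymbol a}$ are injective and have pairwise disjoint images. The Jacobian determinant of $\Gamma_{\boldsymbol a}$ is a product $J_{\boldsymbol a}=\prod_sJ_s$ over the occupied BSs, with $J_s\geqslant\max_{k:\,a_k=s}x_k'/x_k\geqslant1$. For every measurable $f\geqslant0$,

$$\mathbb E\sum_{\boldsymbol a\text{ NE}}f(\Gamma_{\boldsymbol a}\boldsymbol g)\,J_{\boldsymbol a}\,e^{-\sum_kz_kx_k'}\leqslant\mathbb Ef(\boldsymbol g). \tag{11}$$

*Proof:* Let $\boldsymbol g'=\Gamma_{\boldsymbol a}\boldsymbol g$. Consider the following strictly convex function on $\mathbb R^S$, which is a variant of the dual of the Eisenberg–Gale program [10]:

$$F(\boldsymbol\ell)=\sum_s\big(\ell_s+\sigma^2e^{-\ell_s}\big)+\sum_k\max_s\ln\big(1+g'_{k,s}e^{-\ell_s}\big).$$

We have $x_k'/\zeta_{a_k}=1/q_k>g'_{k,s}/\zeta_s$ for $s\neq a_k$. Thus, at $\boldsymbol\ell=(\ln\zeta_s)_s$, the $k$-th maximum is attained only at $a_k$, and

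$$\frac{\partial F}{\partial\ell_s}=1-\frac{\sigma^2}{\zeta_s}-\sum_{k:\,a_k=s}z_k=0.$$

This point is therefore the unique minimizer of $F$, and $F$ depends only on $\boldsymbol g'$. Hence $\boldsymbol g'$ determines all $\zeta_s$, then $\boldsymbol a$, and then $x_k=x_k'\zeta_{a_k}/(\zeta_{a_k}+x_k')$. This proves the first claim.

For players $j,k$ on the same BS, $\partial\ln x_k'/\partial\ln x_j=(\mathbb 1_{\{j=k\}}-z_kz_j)/(1-z_k)$. It follows that

$$J_s=\Big(1-\sum_{k:\,a_k=s}z_k^2\Big)\prod_{k:\,a_k=s}(1-z_k)^{-2}\geqslant\Big(1-\max_{k:\,a_k=s}z_k\Big)^{-1}.$$

The inequality holds because the $z_k$ on one BS sum to less than one.

Finally, $x_k'-x_k=z_kx_k'$. The density of the gains at $\Gamma_{\boldsymbol a}\boldsymbol g$ thus equals their density at $\boldsymbol g$ times $e^{-\sum_kz_kx_k'}$. By change of variables, the left side of (11) is the integral of $f$ against this density over the disjoint sets $\Gamma_{\boldsymbol a}(\Omega_{\boldsymbol a})$. ∎

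### B. A Bound Independent of the Number of Transmitters

*Proposition 10:* For fixed $\rho$ and any sequence $K=K(S)$, w.h.p.

$$\ln N\leqslant S\ln S+O(S\ln\ln S).$$

*Proof:* Suppose first that $K\leqslant S\lambda^2$. W.h.p. all gains are at most $3\lambda$, and then $x_k'\leqslant R:=3\lambda(1+3\lambda/\sigma^2)$. Take

$$\psi(y)=e^y\min\{1,3\lambda/y\}\,\mathbb 1_{\{y\leqslant R\}},\qquad f(\boldsymbol g)=\prod_s\Big(1+\sum_k\psi(g_{k,s})\Big).$$

If $j$ is the player of largest gain on BS $s$, then $\sum_{k:\,a_k=s}z_kx_k'\leqslant x_j'$ and $J_s\geqslant\max\{1,x_j'/(3\lambda)\}$. Hence each NE contributes at least one to the sum in (11). On the other hand, $\mathbb E\psi(g_{k,s})=O(\lambda^2)$, so $\mathbb Ef=(O(S\lambda^4))^S$. Markov's inequality gives the claim.

Suppose now that $K>S\lambda^2$, and put $v=\lambda+2\mu$. W.h.p., all gains are at most $3\ln K$, and each column has more than $K/2$ entries above $1/2$. Also, w.h.p.,

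$$\sum_{k,s}g_{k,s}[g_{k,s}-v]^+\leqslant K,$$

since this sum has mean $KS(v+2)e^{-v}=O(K/\lambda)$.

With $j=\lfloor K/(2S)\rfloor$, (3) gives $|\mathcal T_j|\geqslant K/2$. By (1), every NE then has $\zeta_s\geqslant j/2\geqslant K/(5S)$ for all $s$. Consequently, $z_k\leqslant15S\ln K/K=O(1/\lambda)$ and

$$\sum_kz_kx_k\leqslant Sv+\frac{5S}K\sum_{k,s}g_{k,s}[g_{k,s}-v]^+\leqslant S(v+5).$$

Thus $\sum_kz_kx_k'\leqslant S\lambda+O(S\mu)$ at every NE. Apply Markov's inequality to (11) with $f=1$. ∎

By Prop. 2, this bound is attained at $K=nS$ for every fixed integer $n\geqslant1$.

## V. Performance Analysis

In this section, we compare equilibria through their mean link gain $\bar x=\frac1K\sum_kx_k$, which measures how much selection diversity they retain.

*Proposition 11:* If $\rho$ is fixed and $S\leqslant K\leqslant AS$, the following hold w.h.p.

- (i) Every NE has $\bar x\geqslant S\Lambda/K-O(1)$.
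- (ii) All but a fraction at most $e^{-S}$ of the NE have $\bar x\leqslant S\Lambda/K+O(\ln\ln S)$.
- (iii) The maximizer of $\phi$ has $\bar x=\ln S+O(\ln\ln S)$.

*Proof:* Claim (i) was proved in Sec. III-A. For (ii), apply (5) with $X=S\Lambda+C_2S\mu$, where $C_2$ is a large constant, and compare with Prop. 8.

For (iii), (5) shows that every profile has $\bar x\leqslant\lambda+O(\mu)$. Suppose that, at the maximizer, $2w$ BSs each have a player with gain below $\tau^-$. Choose one such player $k_s$ on each, and draw an arc $s\to t$ between these BSs when $g_{k_s,t}\geqslant\tau^-$. Moving the chosen players along a directed cycle would increase $\phi$, so the digraph is acyclic. The two halves of a topological order then contradict (G3). Hence fewer than $2w$ BSs have such a player.

Take $j=\lceil4A\rceil$. By (4) and the upper bound on $\bar x$, we have $|\mathcal T_j|\leqslant\sqrt S$. Each BS has at most $j$ players outside $\mathcal T_j$. Therefore at most $2wj+\sqrt S=O(S/\lambda)$ players have gain below $\tau^-$, and $\bar x\geqslant\lambda-O(\mu)$. ∎

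At a fixed integer load $n$, almost all NE thus retain a fraction $1-1/n+o(1)$ of the mean link gain of the potential maximizer. At a non-integer load $\alpha>1$, the fraction tends to $\lfloor\alpha\rfloor/\alpha$. These statements concern link gains and the uniform distribution on the NE. They do not describe the network spectral efficiency, or the NE selected by a given algorithm.

## VI. Concluding Remarks

For Rayleigh fading, equal bandwidths and fixed SNR, we have determined the exponent of the typical number of NE at every bounded load $K/S\geqslant1$. The sawtooth has a simple cause. Beyond $nS$ transmitters, at least $K-nS$ of them have a signal to interference plus noise ratio of at most $1/n$. Deterring them requires an average received power of about $n\ln(K-nS)$ per BS, which excludes most profiles. Further transmitters then add choices at little extra cost, until the next integer load is reached.

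For unbounded loads, we have proved only the upper bound of Prop. 10. Whether the oscillation persists there remains open, as does the case of unequal bandwidths.

## References

[1] S. M. Perlaza, E. V. Belmega, S. Lasaulce, and M. Debbah, "On the base station selection and base station sharing in self-configuring networks," in *Proc. VALUETOOLS*, 2009.

[2] S. M. Perlaza, S. Lasaulce, and M. Debbah, "Equilibria of channel selection games in parallel multiple access channels," *EURASIP J. Wireless Commun. Netw.*, 2013:15; arXiv:1112.1895.

[3] I. Bistritz and A. Leshem, "Game theoretic dynamic channel allocation for frequency-selective interference channels," arXiv:1705.02957.

[4] Y. Rinott and M. Scarsini, "On the number of pure strategy Nash equilibria in random games," *Games Econ. Behav.*, vol. 33, 2000.

[5] F. F. Ferreira and J. F. Fontanari, "Probabilistic analysis of the number partitioning problem," arXiv:adap-org/9801002.

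[6] L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira, "Local optima of the Sherrington-Kirkpatrick Hamiltonian," arXiv:1712.07775.

[7] I. Ashlagi, Y. Kanoria, and J. D. Leshno, "Unbalanced random matching markets: The stark effect of competition," *J. Polit. Econ.*, vol. 125, 2017.

[8] G. P. Egorychev, "The solution of van der Waerden's problem for permanents," *Adv. Math.*, vol. 42, 1981.

[9] D. I. Falikman, "Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix," *Math. Notes*, vol. 29, 1981.

[10] E. Eisenberg and D. Gale, "Consensus of subjective probabilities: The pari-mutuel method," *Ann. Math. Statist.*, vol. 30, 1959.
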